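# Minimax-Optimal Guided Decoding for Constrained Discrete Diffusion: A Sphere-Packing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided decoding tries to make a frozen discrete diffusion model meet an additive constraint at the smallest cost in KL divergence. We determine how well this can be done in the worst case, for every token-wise noise process and every inference budget. With $e^{rL}$ runs of the model on sequences of length $L$, the minimax regret per token is $(E_{\rm sp}(r)-r)_+$. Here $E_{\rm sp}$ is the sphere-packing exponent of a family of channels built from the noise process and the score. An explicit decoder attains this value by starting the reverse process from random intermediate states, and no adaptive decoder does better. It follows that the optimal constrained distribution can be sampled either in one run or only in exponentially many. For masked diffusion, no subexponential decoder improves on ignoring the constraint, although at larger budgets our decoder beats best-of-$N$ by an exponential factor. For uniform diffusion, one run from biased noise has regret quadratic in the Lagrange multiplier, and is optimal among subexponential decoders for counting constraints. For arbitrary non-additive scores, we characterise the required number of runs up to a polynomial factor.

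## 1 Introduction

Discrete diffusion models generate a sequence by reversing a process that masks or replaces its tokens (Austin et al., 2021; Sahoo et al., 2024). Users often need the output to have a global property, such as containing enough words from a given list. Tomasi et al. (2026) formalise this as finding the distribution closest to the model in KL divergence whose expected additive score reaches a target.

However, it has not been known what solving this problem costs. The primal-dual decoder of Tomasi et al. adds a bias to the logits and needs no extra model evaluations. Its analysis treats the logits at each step as constants, so it does not measure the effect of a token on later predictions. Three questions remain. How small can the regret be for a model with arbitrary dependence? How much does extra computation help? Would non-absorbing noise, which Tomasi et al. suggest as a next step, make the problem easier?

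We answer all three with a **sphere-packing law**. With a budget of $e^{rL}$ runs of the model,

$$\text{minimax regret per token}=\big(E_{\rm sp}(r)-r\big)_+ .\tag{1}$$

The function $E_{\rm sp}$ is defined by an optimisation over a single token. It has the form of the classical sphere-packing exponent of channel coding.

The optimal decoder leaves the logits unchanged. It draws random partially noised sequences, scores them with the model, denoises the plausible ones, and reweights the results. The matching lower bound hides one high-scoring sequence in a background distribution.

We evaluate (1) for masked and uniform noise. At multiplier $\lambda$ and subexponential budgets, the minimax regret per token is exactly $\lambda$ for masked diffusion and $O(\lambda^2)$ for uniform diffusion. The choice of noise process therefore changes which constraints a trained model can serve.

## 2 Related Work

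**Discrete diffusion models.** Austin et al. (2021) introduced general token-wise noise. Sahoo et al. (2024) developed the masked case, and Lou et al. (2024) parametrised models by probability ratios. Schiff et al. (2025) reported that uniform noise responds better to guidance. Section 5 proves such a separation for training-free guidance.

**Constrained generation.** For Gaussian diffusion, Moitra et al. (2026a) showed that every linear tilt can be sampled efficiently, while quadratic tilts can be intractable (see also Gupta et al., 2024). Additive scores are the discrete counterpart of linear tilts, and we classify when the positive result survives. Moitra et al. (2026b) bound a convex low-dimensional reward by a mixture of linear tilts and then apply rejection sampling. That method is the closest precursor of our decoder, and it follows the pattern of Karp et al. (1989). The cost of importance and rejection sampling from a fixed proposal is known (Chatterjee and Diaconis, 2018; Block and Polyanskiy, 2023). We optimise over all adaptive uses of the model and obtain the whole regret curve.

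**Constrained discrete diffusion.** Existing methods use trained predictors (Nisonoff et al., 2025), inner optimisation (Cardei et al., 2025), or adaptive multipliers (Tomasi et al., 2026; Tan et al., 2026). The guarantee of Tan et al. depends on the quality of a learned classifier. Backtracking samplers similarly assume an approximate value function (Rohatgi et al., 2025; Jeon et al., 2026). Our decoders have only the model and the score.

**Tools.** The sphere-packing exponent is due to Shannon et al. (1967), and we use the divergence form given by Csiszár and Körner (2011). Our proofs borrow random covering (Wyner, 1975), the importance-weighted variational bound (Domke and Sheldon, 2018), and the optimality condition for log-optimal portfolios (Cover and Thomas, 2006). Appendix A.5 adapts greedy rejection sampling (Harsha et al., 2010). Appendix A.7 uses linear codes against a marginal oracle, as Anari et al. (2024) do. Starting a diffusion from an intermediate state is familiar from image editing (Meng et al., 2022).

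## 3 Notation & Preliminaries

Let $\mathcal V$ be a vocabulary of size $V\ge2$ and let $\mathcal X=\mathcal V^L$. A *model* is an arbitrary distribution $p$ on $\mathcal X$. Logarithms are natural, and $u\in e^{\pm\eta}v$ means $e^{-\eta}v\le u\le e^\eta v$. Token weights, likelihoods and channels extend to sequences as products over positions.

Noisy symbols lie in a finite alphabet $\mathcal Y$. A *noise level* is a matrix $K(y,a)\ge0$ giving the forward probability that token $a$ becomes symbol $y$. We rescale each row $K(y,\cdot)$ to have maximum one, which does not change any posterior. A *state* $s=(K,y)$ consists of a level and a sequence $y\in\mathcal Y^L$. Its likelihood, evidence and posterior are

$$K_s(x)=\prod_{\ell=1}^LK(y_\ell,x_\ell),\qquad m(s)=\sum_xp(x)K_s(x),\qquad p(x\mid s)=\frac{p(x)K_s(x)}{m(s)}.$$

**Assumption 1** (Noise process). The set $\mathcal K$ of levels is compact, and no level has a zero column. Some level has an all-ones row (pure noise). Some level has the indicators of all tokens among its rows (clean data).

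*Masked diffusion* has one level, with $K(\mathtt M,a)=1$ and $K(y,a)=\mathbf 1\{y=a\}$ for $y\in\mathcal V$. *Uniform diffusion* has the levels $K_t(y,a)=t+(1-t)\mathbf 1\{y=a\}$ for $t\in[0,1]$.

**Assumption 2** (Model access). One *run* at a state $s$ returns a number $\hat m(s)\in e^{\pm\eta}m(s)$. If $m(s)>0$, it also returns a fresh sample from a distribution $\hat p(\cdot\mid s)\in e^{\pm\eta}p(\cdot\mid s)$. The precision satisfies $0<\eta\le1$ and $\log(1/\eta)=o(L)$.

The functions $\hat m$ and $\hat p$ are part of the model, and may be exact. A *decoder* is any randomised algorithm that chooses runs adaptively and outputs a sequence.

For masked diffusion, runs and forward passes are interchangeable up to polynomial factors in cost and precision. A run takes $L$ passes: multiply the predicted probabilities of the revealed tokens one at a time, then sample the other tokens one at a time. Conversely, a pass consists of ratios of at most $LV+1$ evidences.

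For other noise processes we take the run as the unit of cost. The ratios predicted by a score network are again ratios of evidences, so our lower bounds also apply to forward passes.

## 4 Method: Guided Denoising by Random Covering

**Constraints.** Token $a$ has score $b(a)$, normalised so that $\min b=0$ and $\max b=1$. We write $B(x)=\sum_\ell b(x_\ell)$ and require the output distribution $q$ to satisfy $\mathbb E_qB\ge R$.

**Objective.** The goal is to minimise $\mathrm{KL}(q\|p)$ under this constraint. Let $\lambda>0$ be the Lagrange multiplier, which we give to the decoder. The solution is

$$\pi(x)=\frac{p(x)w(x)}Z,\qquad w(a)=e^{\lambda b(a)},\qquad \mathbb E_\pi B=R.$$

Several constraints give a weight of the same form. The *regret* is the excess divergence plus the priced violation:

$$\mathrm{KL}(q\|p)-\mathrm{KL}(\pi\|p)+\lambda(R-\mathbb E_qB)=\mathrm{KL}(q\|\pi).\tag{2}$$

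If $q$ is feasible, its excess divergence is at least its regret. Tomasi et al. measure divergence between trajectories. That divergence is at least the one between outputs and has the same minimum, so our lower bounds apply to it too.

### 4.1 Covering Inference

The model can sample from $pK_s$, after normalisation, for any state $s$. We therefore approximate $w$ by a nonnegative combination of likelihoods. An *$(n,D,\delta)$-cover* is a random function $G=\sum_{j=1}^nc_jK_{s_j}$, with $c_j\ge0$ and chosen independently of the model, such that

$$G\ge\tfrac12,\qquad \mathbb E\,G\le w,\qquad \Pr\big[G(x)\ge e^{-D}w(x)\text{ for all }x\big]\ge1-\delta.\tag{3}$$

> **Algorithm 1: Covering decoder**
>
> **Require:** weight $w$, a cover, sample size $N$.
> 1. Draw $G=\sum_jc_jK_{s_j}$.
> 2. Query each $\hat m(s_j)$ and set $S=\sum_jc_j\hat m(s_j)$.
> 3. For $i=1,\dots,N$, choose $j$ with probability $c_j\hat m(s_j)/S$ and denoise from $s_j$ to obtain $x^i$.
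> 4. Return $x^i$ with probability proportional to $1+w(x^i)/G(x^i)$.

The *rejection variant* replaces line 4. It accepts each $x^i$ with probability $\min\{1,e^{-D}w(x^i)/G(x^i)\}$ and returns the first accepted sample, or $x^N$ if there is none.

The constant 1 in line 4 matters when the budget is too small for exact sampling. If $S/Z$ is large, the unweighted samples already have small regret. If it is small, the importance weights are well controlled. The sum handles both cases without knowledge of $Z$.

### 4.2 Theoretical Analysis

Call a matrix $W$ *admissible* if, for some $K\in\mathcal K$ and coefficients $c(y)\ge0$,

$$W(y\mid a)=\frac{c(y)K(y,a)}{w(a)},\qquad \sum_yW(y\mid a)\le1\quad\text{for all }a.$$

Let $\nu$ be a distribution on $\mathcal V$ and let $J$ be a channel from $\mathcal V$ to $\mathcal Y$. Write $I(\nu,J)$ for their mutual information, and set

$$\mathrm{KL}(J\|W\mid\nu)=\sum_{a,y}\nu(a)J(y\mid a)\log\frac{J(y\mid a)}{W(y\mid a)}.$$

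The *sphere-packing exponent* of the noise process and the score is

$$E_{\rm sp}(r)=\sup_\nu\ \min\big\{\mathrm{KL}(J\|W\mid\nu):\ W\text{ admissible},\ I(\nu,J)\le r\big\}.\tag{4}$$

For one fixed channel $W$, this is the classical exponent. The minimum is attained by compactness and lower semicontinuity. Using only the pure-noise row shows that $E_{\rm sp}(r)\le\lambda$. In the asymptotic statements below, $\mathcal V,\mathcal K,b,\lambda$ are fixed and $L$ is sufficiently large.

**Statement 1** (Achievability). *Let $r\ge0$ and $\varepsilon>0$. There is a cover with which Algorithm 1 uses at most $e^{(r+\varepsilon)L}$ runs and, on every model, has regret at most*

$$L\big[(E_{\rm sp}(r)-r)_++\varepsilon\big].$$

*If $E_{\rm sp}(r)\le r$, the rejection variant samples within total variation distance $4\eta+o(1)$ of $\pi$ under the same budget.*

*Proof.* See Appendices A.1 and A.2.

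The states in this cover have independent symbols. The remaining computation is $O(nNL)$ arithmetic operations.

**Statement 2** (Converse). *Let $r\ge0$ and $\varepsilon>0$. There is $\delta>0$ such that every decoder using at most $e^{(r+\delta)L}$ runs has, on some model, regret at least*

$$L\big[E_{\rm sp}(r)-r-\varepsilon\big].$$

*This holds even if the decoder knows both $\lambda$ and $R$ and has unlimited computation.*

*Proof.* See Appendices A.3 and A.4.

These two statements are the precise meaning of (1). Intuitively, $e^{rL}$ likelihoods approximate $w$ to within a factor $e^{LE_{\rm sp}(r)}$, and $e^{rL}$ samples recover a factor $e^{rL}$ of that loss. The exponent needed to sample from $\pi$ is therefore

$$r^*=\inf\{r:E_{\rm sp}(r)\le r\}.$$

**Statement 3** (Dichotomy). *If some row of some level is proportional to the token weight $w$, one run samples from $\pi$ up to a factor $e^{\pm\eta}$. Otherwise there is $c>0$ such that every decoder using at most $e^{cL}$ runs has regret at least $cL$ on some model.*

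*Proof.* See Appendix A.4.

### 4.3 Extensions: Non-Decomposable Scores

Now let $w:\mathcal X\to[1,e^\Lambda]$ be any known function, and keep the definitions $\pi\propto pw$ and regret $\mathrm{KL}(q\|\pi)$. This includes position-dependent scores and properties of the whole sequence. For a distribution $\rho$ of full support on $\mathcal X$, write $\rho(f)=\sum_x\rho(x)f(x)$ and define

$$f_s=\frac{K_s}w,\qquad \theta_s(x)=\frac{e^\Delta f_s(x)}{\rho(f_s)},\qquad \Gamma(\Delta)=\inf_{\omega,\rho}\ \sup_s\ \mathbb E_{x\sim\omega}\min\{1,\theta_s(x)\}.\tag{5}$$

Here $\omega$ ranges over all distributions on $\mathcal X$. The pure-noise state shows that $\Gamma(\Delta)>0$. Up to a factor of two, $\Gamma(\Delta)$ is the chance that one run finds an optimally hidden sequence of weight $e^\Delta$.

**Statement 4.** *Let $\Delta\ge1$ and let $L$ be arbitrary. With a suitable cover and $O(L\log V/\Gamma(\Delta))$ runs, Algorithm 1 has regret at most $\Delta+10$ on every model. Every decoder using at most $\eta/(2\Delta\Gamma(\Delta))-2$ runs has regret at least $\Delta-2$ on some model.*

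*Proof.* See Appendix A.5.

Thus, for every score, models with a single hidden sequence are the hardest ones. This cover needs no runs to construct, but may need exponential computation.

## 5 Case Studies

We now evaluate (4). A *counting constraint* has $b=\mathbf 1_A$ for a set $A$ of $k$ target tokens, with $1\le k<V$. We write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Masked results.**

**Statement 5.** *For masked diffusion, the following hold.*

*(a) $E_{\rm sp}(0)=\lambda$ for every score.*

*(b) Let $\alpha_0=1-e^{-\lambda}$. For a counting constraint with $\log k\ge\lambda/\alpha_0$,*

$$E_{\rm sp}(r)=\mathrm{kl}\Big(\frac r{\log k}\,\Big\|\,\alpha_0\Big)\qquad\text{for }0\le r\le\alpha_0\log k.$$

*(c) Suppose runs are exact ($\eta=0$). For every score and $\varepsilon>0$, there is $c>0$ such that every decoder using at most $e^{cL}$ runs has regret at least $(\lambda-\varepsilon)L$ on some model.*

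*Proof.* See Appendices A.6 and A.7.

Unguided sampling has regret at most $\lambda L$. In the worst case, then, no subexponential method improves on it to leading order. This includes logit biasing, remasking and particle methods. In the proof of (c), with high probability every prediction the decoder sees is that of one fixed product distribution. Observing stable logits therefore cannot certify small regret in the sense of (2).

In case (b), the optimal start states are simple. Each position is set to a uniformly random target token with probability $r/\log k$ and is masked otherwise. Table 1 compares this with decoders such as best-of-$N$, which draw only unconditioned samples.

*Table 1: Minimax regret per token for $\lambda=1$ and $k=18$, the size of the word list used by Tomasi et al. The values are computed from the formulas in Appendix A.6.*

| Budget exponent $r$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | Threshold $r^*$ |
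|---|---|---|---|---|---|---|
| Unconditioned samples | 1.00 | 0.90 | 0.80 | 0.70 | 0.60 | 1.00 |
| Masked diffusion | 1.00 | 0.73 | 0.51 | 0.31 | 0.12 | 0.47 |

At this setting, Algorithm 1 needs fewer than the square root of the number of samples that best-of-$N$ needs in the worst case.

**Uniform results.** Set $\beta=\sum_a(w(a)-1)$ and $Q(a)=(w(a)-1)/\beta$. The *biased-noise decoder* draws $L$ independent symbols from $Q$. It then runs the unmodified reverse process once from this sequence, starting at level $t=1/(1+\beta)$.

**Statement 6.** *For uniform diffusion with exact runs, the biased-noise decoder has regret at most $L\beta(e^\lambda-1)/2$ on every model. For a counting constraint, its regret is at most $LE_{\rm sp}(0)$, where*

$$E_{\rm sp}(0)=\lambda-\frac1k\log\big(1+k(e^\lambda-1)\big).\tag{6}$$

*Proof.* See Appendix A.6.

By Statement 2, this single run is minimax optimal among all subexponential decoders for counting constraints. The value (6) is zero for $k=1$ and is $(k-1)\lambda^2/2+O(\lambda^3)$ for small $\lambda$. For $k=18$ and $\lambda=0.01$ it is $0.00076$, against $0.01$ for masked diffusion. The advantage shrinks under strong guidance: at $\lambda=1$ the values are $0.81$ and $1$.

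## 6 Discussion

The worst-case cost of training-free guidance is set by how well the likelihoods of the noise process can cover the constraint weight. A decoder with no extra evaluations and near-optimal regret on every model does exist, in the minimax sense, for counting constraints under uniform noise. It changes the starting state rather than the logits. For masked diffusion, any nontrivial guarantee at polynomial cost must assume more about the model.

**Limitations.** The results are theoretical and concern the worst case. Trained models may be much easier to guide. The law (1) is asymptotic in $L$ for a fixed vocabulary, and it takes the multiplier as given. For non-absorbing noise, a run idealises posterior sampling and likelihood evaluation. The converse allows model error as small as $e^{-o(L)}$, but it does use that error. With exact arithmetic, the only lower bound we prove is Statement 5(c).

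## A Additional Proofs

We use two standard tools.

*Chernoff bound.* A sum of independent $[0,1]$-valued variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

*Method of types* (Csiszár and Körner, 2011, Chapter 2). The type of a sequence is its empirical distribution. There are at most $(L+1)^V$ types on $\mathcal X$ and at most $(L+1)^{V|\mathcal Y|}$ joint types. If $z$ is uniform among sequences of type $\nu$ and $y$ is fixed, then $(z,y)$ has joint type $\nu(a)J(y\mid a)$ with probability at most $(L+1)^Ve^{-LI(\nu,J)}$.

We abbreviate $J(\cdot\mid a)$ and $W(\cdot\mid a)$ to $J_a$ and $W_a$.

### A.1 Regret of the Covering Decoder

**Lemma 1.** *Let $1\le w\le e^\Lambda$ on $\mathcal X$. With an $(n,D,\delta)$-cover, Algorithm 1 uses $n+N$ runs and has regret at most*

$$(D-\log N)_++10+\delta(\Lambda+2).$$

*The rejection variant has total variation error at most $4\eta+\delta+e^{D+3}/N$.*

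*Proof.* Since $G\ge1/2$ and $\eta\le1$, we have $S\ge1/(2e)$. Given $G$, the samples $x^i$ are independent with law

$$g(x)=\frac1S\sum_jc_j\hat m(s_j)\hat p(x\mid s_j)\in e^{\pm2\eta}\,\frac{p(x)G(x)}S.\tag{7}$$

Let $X\sim q$ be the output. Put $v=1+w/G$ and $\hat Z=\frac SN\sum_iv(x^i)$. By line 4,

$$\mathbb E\big[\hat Z\,\mathbf 1\{X=x\}\mid G\big]=Sg(x)v(x)\le e^2p(x)\big(G(x)+w(x)\big).$$

Averaging over $G$ gives $q(x)\,\mathbb E[\hat Z\mid X=x]\le2e^2Z\pi(x)$. Taking logarithms and using Jensen's inequality,

$$\mathrm{KL}(q\|\pi)\le\log(2e^2)+\mathbb E\log(Z/\hat Z).\tag{8}$$

We always have $\hat Z\ge S$, so $\log(Z/\hat Z)\le\Lambda+2$. Failure of the last event in (3) therefore contributes at most $\delta(\Lambda+2)$.

Now fix $G\ge e^{-D}w$ and let $\sigma=S/Z$. Then

$$\hat Z/Z=\sigma+\frac1N\sum_iU_i,\qquad U_i=\sigma\,\frac{w(x^i)}{G(x^i)}\in[0,\sigma e^D].$$

By (7), $\mathbb E[U_i\mid G]\ge e^{-2}$. The Chernoff bound shows that the average of the $U_i$ is at least $1/(2e^2)$, except with probability $e^{-t}$, where $t=N/(8\sigma e^{D+2})$. In the exceptional case we still have $\hat Z/Z\ge\sigma$. Since $1/\sigma=8e^2t\,e^D/N$,

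$$\begin{aligned}\mathbb E[\log(Z/\hat Z)\mid G]&\le\log(2e^2)+e^{-t}\big(\log\tfrac1\sigma\big)_+\\&\le\log(2e^2)+\log(8e^2)+te^{-t}+(D-\log N)_+.\end{aligned}$$

We have $te^{-t}\le1/e$ and $2\log(2e^2)+\log(8e^2)+1/e<10$. Substituting into (8) proves the regret bound.

For the rejection variant, again fix $G\ge e^{-D}w$. By (7), an accepted sample has law in $e^{\pm4\eta}\pi$, and each sample is accepted with probability at least $e^{-D-2}Z/S$. All $N$ samples are rejected with probability at most $Se^{D+2}/(NZ)$. Finally, $\mathbb ES\le eZ$ by (3). ∎

### A.2 Construction of the Cover (Statement 1)

Write $E=E_{\rm sp}(r)$. We prove the claim with a constant multiple of $\varepsilon$ in place of $\varepsilon$, which suffices.

**Finitely many designs.** For each $\nu$, take a minimiser $(K,c,J)$ in (4). For small $\tau>0$, replace $c$ by $(1-\tau)c+\tau/|\mathcal Y|$. The new $W$ is admissible because $K\le1\le w$. Set $Q=(1-\tau)\nu J+\tau/|\mathcal Y|$, where $\nu J$ is the output law of $J$. For each $a$ with $\nu(a)=0$, redefine $J_a$ as a point mass at some $y$ with $K(y,a)>0$.

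All the divergences $\mathrm{KL}(J_a\|Q)$ and $\mathrm{KL}(J_a\|W_a)$ are now finite. If $-\log(1-\tau)<\varepsilon$, then

$$\sum_a\nu'(a)\mathrm{KL}(J_a\|Q)<r+\varepsilon,\qquad\sum_a\nu'(a)\mathrm{KL}(J_a\|W_a)<E+\varepsilon\tag{9}$$

hold at $\nu'=\nu$, and hence in a neighbourhood of $\nu$. By compactness of the simplex, there are $h$ designs $(K,c,J,Q)$ such that every $\nu'$ satisfies (9) for one of them. These designs do not depend on $L$.

**Random states.** For each design, draw $n_0=\lceil e^{(r+3\varepsilon)L}\rceil$ independent sequences $y^j\sim Q^{\otimes L}$. Set

$$G(x)=\frac12+\frac1{2hn_0}\sum_{\rm designs}\sum_{j=1}^{n_0}\frac{c(y^j)}{Q(y^j)}K(y^j,x).$$

The constant term uses the pure-noise state. Each summand equals $w(x)W(y^j\mid x)/Q(y^j)$, so its mean is at most $w(x)$. Hence $\mathbb EG\le w$.

Fix $x$ and choose a design satisfying (9) for its type. Under $y\sim J(\cdot\mid x)$, both $\log(J/Q)$ and $\log(J/W)$ are sums of $L$ independent bounded terms. By Chebyshev's inequality, with probability at least $1/2$ we have both

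$$Q(y)\ge e^{-(r+2\varepsilon)L}J(y\mid x)\qquad\text{and}\qquad W(y\mid x)\ge e^{-(E+2\varepsilon)L}J(y\mid x).$$

Define $\xi_j=\min\{1,e^{(E-r)L}W(y^j\mid x)/Q(y^j)\}$. Then

$$\mathbb E\xi_j=\sum_y\min\big\{Q(y),\,e^{(E-r)L}W(y\mid x)\big\}\ge\tfrac12e^{-(r+2\varepsilon)L}.$$

By the Chernoff bound, $\sum_j\xi_j\ge1$ except with probability $\exp(-e^{\varepsilon L}/16)$. When this holds,

$$\frac{G(x)}{w(x)}\ge\frac{e^{-(E-r)L}}{2hn_0}\ge e^{-(E+4\varepsilon)L}.$$

A union bound over $x$ shows that $G$ is a cover with

$$n=hn_0+1,\qquad D=(E+4\varepsilon)L,\qquad\delta=V^L\exp(-e^{\varepsilon L}/16).$$

Lemma 1 with $N=\lceil e^{(r+5\varepsilon)L}\rceil$ and $\Lambda=\lambda L$ gives both parts of Statement 1. ∎

### A.3 Hiding One Sequence

**Lemma 2.** *Fix $\Delta\ge0$ and $\omega,\rho$ as in (5), and let $\gamma=\sup_s\mathbb E_{z\sim\omega}\min\{1,\theta_s(z)\}$. Every decoder using at most $N$ runs has regret at least*

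$$\big(1-(N+2)\gamma/\eta\big)\Delta-\log2$$

*on a model $p_z\propto(\rho+e^\Delta\mathbf 1_{\{z\}})/w$, for some $z$ in the support of $\omega$.*

*Proof.* Let $p_0\propto\rho/w$ be a reference model with evidence $m_0$, and let $s_0$ be the pure-noise state. Direct calculation gives

$$m_z(s)=m_0(s)\frac{1+\theta_s(z)}{1+\theta_{s_0}(z)},\qquad p_z(\cdot\mid s)=\frac{p_0(\cdot\mid s)+\theta_s(z)\mathbf 1_{\{z\}}}{1+\theta_s(z)}.$$

Let runs of $p_z$ return exact posterior samples. Let them report $m_0(s)$ when $\theta_s(z)\le\eta$ and $\theta_{s_0}(z)\le\eta$, and report $m_z(s)$ otherwise. This satisfies Assumption 2.

Draw $z\sim\omega$ and couple the decoder's executions on $p_z$ and on exact runs of $p_0$. The execution on $p_0$ is independent of $z$. We bound three events.

- The event $\theta_{s_0}(z)>\eta$ has probability at most $\gamma/\eta$.
- Outside that event, the answers at a state $s$ can be coupled to differ with probability at most $\min\{1,\theta_s(z)/\eta\}$. The average over $z$ is at most $\gamma/\eta$. Summing along the reference execution, the executions diverge with probability at most $N\gamma/\eta$.
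- The clean state $s$ at a sequence $x$ has $\theta_s(x)=e^\Delta/\rho(x)\ge1$, so $\omega(x)\le\gamma$. The reference output therefore equals $z$ with probability at most $\gamma$.

Thus for some $z$, the output law on $p_z$ satisfies $q(z)\le(N+2)\gamma/\eta$. The target is

$$\pi=\frac{\rho+e^\Delta\mathbf 1_{\{z\}}}{1+e^\Delta},$$

so $F=\mathcal X\setminus\{z\}$ has $\pi(F)\le e^{-\Delta}$. The lemma follows from the data-processing bound

$$\mathrm{KL}(q\|\pi)\ge q(F)\log\frac1{\pi(F)}-\log2.\tag{10}$$

∎

### A.4 The Converse (Statements 2 and 3)

*Proof of Statement 2.* Write $E=E_{\rm sp}(r)$. We may assume $E-r>\varepsilon$. Choose $\nu$ for which the minimum in (4) exceeds $E-\varepsilon/2$.

The admissible matrices form a compact set. Mutual information is continuous, and $\mathrm{KL}(J\|W\mid\nu)$ is jointly lower semicontinuous. Hence there is $\delta\in(0,\varepsilon/8)$ such that, for all $\nu'$ within $\delta$ of $\nu$ and all admissible $W$,

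$$I(\nu',J)\le r+2\delta\quad\Longrightarrow\quad\mathrm{KL}(J\|W\mid\nu')>E-\varepsilon/2.\tag{11}$$

Otherwise a limit of counterexamples would contradict the choice of $\nu$.

Take a type $\nu'$ within $\delta$ of $\nu$, and let $\omega$ be uniform on sequences of that type. Put $\Delta=L(E-r-\varepsilon/2-2\delta)$. Let $\rho$ choose a type uniformly and then a uniform sequence of that type. Every law $\mu^{\otimes L}$ is constant on type classes, so

$$\rho\ge(L+1)^{-V}\mu^{\otimes L}\qquad\text{for every distribution }\mu\text{ on }\mathcal V.\tag{12}$$

**Each state defines an admissible matrix.** Fix $s=(K,y)$ and let $Q$ be the type of $y$. For $u\in\mathcal Y$ put $f_u(a)=K(u,a)/w(a)$. Let $\mu$ maximise $\sum_uQ(u)\log\mu(f_u)$. The maximum is finite because no row of $K$ is zero. Differentiating towards the point mass at $a$ gives

$$\sum_{u:\,Q(u)>0}\frac{Q(u)f_u(a)}{\mu(f_u)}\le1.$$

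Thus $W(u\mid a)=Q(u)f_u(a)/\mu(f_u)$, taken to be zero when $Q(u)=0$, is admissible.

**Each state is unlikely to expose $z$.** Suppose $(z,y)$ has joint type $\nu'(a)J(u\mid a)$. Abbreviate $I=I(\nu',J)$ and $d=\mathrm{KL}(J\|W\mid\nu')$. By (12),

$$\theta_s(z)\le(L+1)^Ve^\Delta\prod_\ell\frac{W(y_\ell\mid z_\ell)}{Q(y_\ell)}=(L+1)^Ve^{\Delta+L(I-d)}.$$

This joint type contributes at most

$$(L+1)^{2V}\min\{e^{-LI},e^{\Delta-Ld}\}$$

to $\mathbb E_\omega\min\{1,\theta_s\}$. By (11), the minimum is at most $e^{-(r+2\delta)L}$. Summing over joint types gives $\gamma\le e^{-(r+2\delta)L+O(\log L)}$, uniformly in $s$.

For $N\le e^{(r+\delta)L}$ we obtain $(N+2)\gamma/\eta=o(1)$. Lemma 2 gives regret at least $(1-o(1))\Delta-\log2\ge L(E-r-\varepsilon)$.

All sequences of type $\nu'$ have the same score. Hence $R=\mathbb E_\pi B$ does not depend on $z$, and knowing it does not help the decoder. ∎

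*Proof of Statement 3.* If $K(u,\cdot)\propto w$, the posterior at $(K,(u,\dots,u))$ is $\pi$.

Conversely, suppose $E_{\rm sp}(0)=0$ and take $\nu$ uniform. A minimiser has $J_a=Q$ and $\mathrm{KL}(Q\|W_a)=0$ for all $a$, for some distribution $Q$. Since $W_a$ has mass at most one, $W_a=Q$. Any $u$ with $Q(u)>0$ then has $K(u,\cdot)\propto w$.

If there is no such row, we therefore have $E_{\rm sp}(0)>0$, and Statement 2 applies with $r=0$. ∎

### A.5 Arbitrary Scores (Statement 4)

Write $\Gamma=\Gamma(\Delta)$. The lower bound is Lemma 2 with $\omega,\rho$ chosen so that $\gamma\le2\Gamma$.

For the upper bound, define for each distribution $\omega$ the set

$$\mathcal C_\omega=\big\{h=cf_s:\ s\text{ a state},\ c>0,\ \mathbb E_\omega\min\{1,e^\Delta h\}\ge\Gamma/2\big\}.$$

**Some finite mixture of elements of $\mathcal C_\omega$ is below 3 everywhere.** Suppose not. Separate the convex hull of $\mathcal C_\omega$ from the open convex set $\{h:h(x)<3\text{ for all }x\}$. The separating functional has nonnegative coefficients. Normalising it gives a distribution $\rho'$ with $\rho'(h)\ge3$ for all $h\in\mathcal C_\omega$.

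Let $\rho$ be the average of $\rho'$ and the uniform distribution. By (5), some $h=f_s/\rho(f_s)$ lies in $\mathcal C_\omega$. It satisfies $\rho'(h)\le2\rho(h)=2$, a contradiction.

**Greedy covering.** Set $u_0\equiv1$. At step $j$, take $\omega\propto u_{j-1}$, or any $\omega$ if $u_{j-1}\equiv0$. Draw $h_j$ from the mixture above and set

$$u_j=u_{j-1}\big(1-\min\{1,e^\Delta h_j\}\big).$$

Each step multiplies $\sum_xu_j(x)$ by at most $1-\Gamma/2$. After $n=\lceil(2/\Gamma)\log(2V^L)\rceil$ steps, $u_n\le1/2$ everywhere. Therefore $e^\Delta\sum_jh_j\ge1-u_n\ge1/2$, while $\mathbb E\sum_jh_j\le3n$.

It follows that

$$G=\frac12+\frac w{6n}\sum_{j=1}^nh_j$$

is an $(n+1,\ \Delta+\log(12n),\ 0)$-cover. Apply Lemma 1 with $N=12n$. ∎

### A.6 Evaluating the Exponent

*Proof of Statement 5(a).* Let $\nu$ have full support. Zero mutual information forces all $J_a$ to be equal. Finite divergence then forces $J_a$ to be the point mass at $\mathtt M$. A token of score zero gives $c(\mathtt M)\le1$, so the minimum in (4) is $\lambda\sum_a\nu(a)b(a)$. Its supremum is $\lambda$, which matches the general upper bound. ∎

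*Proof of Statement 5(b).* Let $\alpha=r/\log k\le\alpha_0$.

For the lower bound, take $\nu$ uniform on $A$. Finite divergence forces $J_a$ to be supported on $\{a,\mathtt M\}$. Let $\bar\alpha$ be the average of $J(a\mid a)$ over $A$. The conditional entropy of the input is at most $(1-\bar\alpha)\log k$, so $I(\nu,J)\ge\bar\alpha\log k$ and $\bar\alpha\le\alpha$. Admissibility gives $c(\mathtt M)\le1$ and $W(a\mid a)\le1-c(\mathtt M)e^{-\lambda}$. By convexity and monotonicity of $\mathrm{kl}$,

$$\mathrm{KL}(J\|W\mid\nu)\ge\mathrm{kl}\big(\bar\alpha\,\|\,1-c(\mathtt M)e^{-\lambda}\big)\ge\mathrm{kl}(\alpha\|\alpha_0).$$

For the upper bound, take $c(\mathtt M)=1$, $c(a)=e^\lambda-1$ on $A$, and $c=0$ elsewhere. Let $J$ reveal a target token with probability $\alpha$ and output $\mathtt M$ in all other cases. Then $\mathrm{KL}(J_a\|W_a)$ equals $\mathrm{kl}(\alpha\|\alpha_0)$ on $A$ and zero elsewhere.

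Put $Q(\mathtt M)=1-\alpha$ and $Q(a)=\alpha/k$ on $A$. Then $\mathrm{KL}(J_a\|Q)=r$ on $A$. Off $A$, convexity gives

$$\mathrm{KL}(J_a\|Q)=-\log(1-\alpha)\le\alpha\lambda/\alpha_0\le r.$$

Hence $I(\nu,J)\le r$ for every $\nu$. ∎

*First row of Table 1.* Restrict uniform diffusion to $t\in\{0,1\}$. A run can then only draw an unconditioned sample or evaluate a complete sequence. Take $\nu$ uniform on $A$ and $r<\log k$. The level $t=0$ has infinite divergence unless $I=\log k$. At $t=1$, each $W_a$ with $a\in A$ has mass at most $e^{-\lambda}$. Thus $E_{\rm sp}(r)=\lambda$, and $r^*=\lambda$ whenever $\lambda<\log k$.

*Proof of Statement 6.* Define

$$W(y\mid a)=\frac{Q(y)\big(1+\beta\mathbf 1\{y=a\}\big)}{w(a)}.$$

This is a channel, and it is admissible at level $t=1/(1+\beta)$. If $x\sim\pi$ is passed through $W$, the posterior of $x$ given $y$ is proportional to $p(x)K_t(y,x)$. So the reverse process maps the output law $\pi W$ to $\pi$, and it maps $Q^{\otimes L}$ to the decoder's law $q$. By data processing and convexity,

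$$\mathrm{KL}(q\|\pi)\le\mathrm{KL}(Q^{\otimes L}\|\pi W)\le L\max_a\mathrm{KL}(Q\|W_a).$$

Moreover,

$$\mathrm{KL}(Q\|W_a)=\log w(a)-Q(a)\log(1+\beta)\le(w(a)-1)\beta/2,$$

using $\log w\le w-1$ and $\log(1+\beta)\ge\beta-\beta^2/2$. For a counting constraint, the maximum over $a$ is the right side of (6). Taking $J_a=Q$ shows that $E_{\rm sp}(0)$ is at most this value.

For the reverse inequality, let $\nu$ be uniform on $A$ and consider any admissible $W$ at any level $t$. Zero mutual information means that $J_a=Q'$ on $A$ for some $Q'$. The log-sum inequality gives

$$\mathrm{KL}(J\|W\mid\nu)\ge-\log\sum_y\prod_{a\in A}W(y\mid a)^{1/k}=\lambda-\log\big(t^{1-1/k}C_1+tC_0\big),$$

where $C_1=\sum_{y\in A}c(y)$ and $C_0=\sum_{y\notin A}c(y)$.

Put $C=t(C_0+C_1)$. Admissibility at a non-target token gives $C\le1$. Summing the admissibility conditions over $A$ gives $C_1+tC_0\le ke^\lambda-(k-1)C$. By Hölder's inequality,

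$$t^{1-1/k}C_1+tC_0\le C^{1-1/k}(C_1+tC_0)^{1/k}\le C^{1-1/k}\big(ke^\lambda-(k-1)C\big)^{1/k}.$$

The last expression is nondecreasing for $0\le C\le1$. It is therefore at most $(1+k(e^\lambda-1))^{1/k}$, which proves (6). ∎

### A.7 Exact Arithmetic (Statement 5(c))

Name two tokens $0$ and $1$, with scores $0$ and $1$. Fix a prime $P$ and $\tau\in(0,1/4)$, and put $t=\lfloor\tau L\rfloor$. Let $p_0$ be the product law on $\{0,1\}^L$ in which each token is $1$ with probability $1/P$.

**A law with the same small marginals.** Let $d$ be least with $P^d>\binom LtP^t$. Any $t$ independent uniform vectors in $\mathbb F_P^d$ are linearly dependent with probability at most $P^{t-d}$. By a union bound, there are vectors $g_1,\dots,g_L$ of which every $t$ are linearly independent.

Draw $u$ uniformly from $\mathbb F_P^d$ and set $x_\ell=\mathbf 1\{\langle u,g_\ell\rangle=0\}$. The law $\mu$ of $x$ agrees with $p_0$ on every set of $t$ positions. It gives the all-ones sequence probability at least $P^{-d}$.

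**The model.** Put each position into a set $H$ independently with probability $\tau$, and draw a uniform key $\kappa\in\{0,1\}^H$. The model first samples $x_H$ from $p_0$. If $x_H=\kappa$, it samples the other positions from the corresponding marginal of $\mu$. Otherwise it samples them from $p_0$.

A state with at most $t$ revealed tokens has exactly the same evidence under this model as under $p_0$. So does a state that disagrees with $\kappa$. A fixed state with more than $t$ revealed tokens agrees with $\kappa$ with probability at most $(1-\tau/2)^t$.

An exact run can be simulated from $LV+1$ evidences. Take $c<\tau^2/2$ and couple the decoder with its execution on $p_0$. With probability $1-o(1)$, all answers coincide, the output disagrees with $\kappa$, and $|H|\le2\tau L$. Hence some $(H,\kappa)$ with $|H|\le2\tau L$ gives $q(F)=1-o(1)$, where $F=\{x:x_H\ne\kappa\}$.

For this model,

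$$Z\ge P^{-2\tau L-d}e^{\lambda(1-2\tau)L},\qquad\pi(F)\le\frac{\big(1+(e^\lambda-1)/P\big)^L}Z.$$

Let $h_2$ be the binary entropy. Using $P^d\le\binom LtP^{t+1}$ and (10),

$$\frac1L\mathrm{KL}(q\|\pi)\ge\lambda(1-2\tau)-3\tau\log P-h_2(\tau)-\frac{e^\lambda-1}P-o(1).$$

Choosing $P$ large and then $\tau$ small makes the right side at least $\lambda-\varepsilon$. ∎
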